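# Quantum measures of Discrimination and Hilbert space

Claude

*Autonomous unpublished manuscript*

Abstract — **Many of Topsøe's norm-based measures of discrimination [18], including Jensen-Shannon divergence, decrease under data reduction and are squared distances in Hilbert space. We determine all measures of discrimination between quantum states with these two properties, assuming that they are defined in every finite dimension and continuous for distributions on two points. They are built from mixtures of products of the traces $\operatorname{Tr}\rho^{1/2+is}\sigma^{1/2-is}$, subject to a condition of operator concavity. In particular, they depend only on the classical distributions which Nussbaum and Szkoła [15] attach to two states.**

**Behind this lies a dichotomy. It holds for every bounded function of two states which is invariant under reversible channels and has a modulus of continuity in trace norm independent of the dimension $N$. If the function depends only on the Nussbaum–Szkoła distributions, two parties who each know one state can estimate it to any fixed accuracy with a bounded number of bits. Otherwise, for some fixed accuracy, they need at least of order $\sqrt N$ bits, however they interact.**

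**We build on Fuglede's spirals [9] and on Petz's quantum $f$-divergences [10]. Of the two-parameter Hilbertian family in [18], exactly one edge extends to quantum states with both properties.**

## I. DISCRIMINATION BETWEEN STATES

Let $\mathcal S_N$ be the set of $N\times N$ density matrices. Distributions are identified with diagonal matrices. A *pair* is an element $(\rho,\sigma)$ of $\mathcal S_N^2$ for some $N$, and a *channel* is a completely positive trace preserving map. Two pairs are *equivalent* if each is the image of the other under a channel. For instance, one may apply an isometry, tensor both states with a fixed state, or split a classical outcome in fixed proportions.

A real function $G$, defined on all pairs, is called

- *monotone* if $G(\mathcal E\rho,\mathcal E\sigma)\le G(\rho,\sigma)$ for all channels $\mathcal E$ (data reduction);
- *Hilbertian* if, for each $N$, $G(\rho,\sigma)=\|\Psi(\rho)-\Psi(\sigma)\|^2$ for some map $\Psi$ of $\mathcal S_N$ into a Hilbert space;
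- *regular* if it is bounded, constant on equivalence classes, and uniformly continuous in trace norm with a modulus independent of $N$.

**Lemma 1.** *Let $D$ be monotone, let $\sqrt D$ be a pseudometric on each $\mathcal S_N$, and let $D((1,0),(1-t,t))\to0$ as $t\to0$. Then $D$ is regular.*

*Proof.* Monotonicity gives invariance and the bound $D\le D_\infty:=D((1,0),(0,1))$. Split $\rho-\sigma=A_+-A_-$ into positive and negative parts, both of trace $t$. Put
$$\tau=\frac{\rho+A_-}{1+t}=\frac{\sigma+A_+}{1+t}.$$
Both $(\rho,\tau)$ and $(\sigma,\tau)$ are images of $\big((1,0),(\frac1{1+t},\frac t{1+t})\big)$ under channels. The triangle inequality now gives a modulus of continuity independent of $N$. ∎

Thus fidelity and trace distance are regular. So is quantum Jensen-Shannon divergence, whose square root is a metric [19].

Let $\rho$ and $\sigma$ have eigenvalues $\lambda_i$ and $\mu_j$ and orthonormal eigenbases $e_i$ and $f_j$. The *Nussbaum–Szkoła distributions* are
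$$P(i,j)=\lambda_iT_{ij},\qquad Q(i,j)=\mu_jT_{ij},\qquad T_{ij}=|\langle e_i,f_j\rangle|^2 .$$
Their equivalence class does not depend on the bases. For regular $G$ we put $G^\flat(\rho,\sigma)=G(P,Q)$. The quantities
$$H_s(\rho,\sigma)=\operatorname{Tr}\rho^{1/2+is}\sigma^{1/2-is},\qquad s\in\mathbb R,$$
satisfy $H_s(\rho,\sigma)=H_s(P,Q)$ and $|H_s|\le H_0\le1$. Moreover, $H_0=1$ only if $\rho=\sigma$.

We measure the complexity of $G$ on $\mathcal S_N^2$ in two ways.

- $\gamma_N(G,\varepsilon)$ is the infimum of $\sup\|\Psi\|\cdot\sup\|\Phi\|$ over all maps into a real Hilbert space with $|G(\rho,\sigma)-\langle\Psi(\rho),\Phi(\sigma)\rangle|\le\varepsilon$.
- $b_N(G,\varepsilon)$ is the least number of bits which two parties, one knowing the matrix $\rho$ and the other $\sigma$, must exchange in the worst case for one of them to estimate $G(\rho,\sigma)$ within $\varepsilon$ with probability $2/3$. Shared randomness and any number of rounds are allowed.

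**Theorem 1.** *Let $G$ be regular.*

*(i) If $G=G^\flat$, then $\gamma_N(G,\varepsilon)$ and $b_N(G,\varepsilon)$ are bounded in $N$ for every $\varepsilon>0$. No interaction is needed.*

*(ii) If $|G-G^\flat|>2\varepsilon$ at some pair, there is a $c>0$ such that, for all large $N$,*
$$\gamma_N(G,\varepsilon)\ge cN,\qquad b_N(G,\varepsilon)\ge c\sqrt N .$$

For pure states with $|\langle e_1,f_1\rangle|=a$, the Nussbaum–Szkoła distributions are $(a^2,1-a^2,0)$ and $(a^2,0,1-a^2)$. With $h$ the binary entropy we find:

| | $G$ | $G^\flat$ |
|---|---|---|
| fidelity | $a$ | $a^2$ |
| trace distance | $\sqrt{1-a^2}$ | $1-a^2$ |
| quantum Jensen-Shannon divergence | $h(\frac{1+a}2)$ | $(1-a^2)\log2$ |
| $\operatorname{Tr}(\rho^{1/4}\sigma^{1/4})^2$ | $a^4$ | $a^2$ |

All four fall under (ii). The last function is regular by data processing for $\alpha$-$z$ divergences [4] and the inequality $\|\rho^{1/4}-\sigma^{1/4}\|_4^4\le\|\rho-\sigma\|_1$ [5, Ch. X]. It is the Hilbert–Schmidt inner product of $\rho^{1/4}\otimes\rho^{1/4}$ with the swap operator times $\sigma^{1/4}\otimes\sigma^{1/4}$, so it has $\gamma_N\le N$. The first bound in (ii) is therefore of optimal order. We do not know whether the second is.

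Earlier results concern norms or particular functions. Andoni, Krauthgamer and Razenshteyn [2] related bounded sketches of a norm to embeddings and excluded such sketches for the trace norm. Li and Woodruff [13] obtained nearly linear one-way bounds for Schatten norms. Arunachalam, Girish and Lifshitz [3] proved an interactive bound of order $\sqrt N$ for the trace of a product of four unitaries. Theorem 1 decides between bounded and polynomial cost for every regular function.

## II. TWO RANDOM EXPERIMENTS

The proof of (ii) replaces a quantum pair by a classical one, a block at a time, in the manner of Lindeberg. As in Klartag and Regev [12] and in [3], protocols are controlled through the low-degree components of indicator functions. Below, $C$ denotes absolute constants and $C_d$ constants depending only on $d$.

Fix $(\rho,\sigma)\in\mathcal S_d^2$. Choose a basis in which $\rho=\Lambda$ and $\sigma=U\Lambda'U^*$, with $\Lambda,\Lambda'$ diagonal and $U$ unitary. The matrix $T=(|U_{ij}|^2)$ is doubly stochastic. By Birkhoff's theorem there is a random permutation matrix $\Pi$ with $\mathbb E\Pi=T$.

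For $0<\eta<1/(2d)$ and large $N$, put
$$L=\lfloor\eta N\rfloor,\qquad R=\lfloor\eta^2N\rfloor\ge2,\qquad M=L-R+1\ge R .$$
A *block* is an $N\times d$ matrix of independent standard complex Gaussians. Let $x_1,\dots,x_L,y_{M+1},\dots,y_L$ be independent blocks. Those with index above $M$ are called *free*. For $m\le M$ let $y_m=x_mV_m$, where:

- in *experiment 1*, every $V_m$ equals $U$;
- in *experiment 0*, the $V_m$ are independent copies of $\Pi$, independent of the blocks.

In both experiments we form the states
$$\hat\rho\propto\sum_{m\le L}x_m\Lambda x_m^*,\qquad \hat\sigma\propto\sum_{m\le L}y_m\Lambda'y_m^* .$$

**Lemma 2.** *Let $G$ be regular. If first $N\to\infty$ and then $\eta\to0$, the upper limits of*
$$\mathbb E_1|G(\hat\rho,\hat\sigma)-G(\rho,\sigma)|\quad\text{and}\quad\mathbb E_0|G(\hat\rho,\hat\sigma)-G^\flat(\rho,\sigma)|$$
*are zero.*

*Proof.* Place the independent blocks side by side and divide by $\sqrt N$. This gives an $N\times n$ matrix $Z$ with $n\le2dL\le N$. We have $\hat\rho\propto Z\tilde\rho Z^*$ and $\hat\sigma\propto Z\tilde\sigma Z^*$, where
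$$L\tilde\rho=\Lambda^{\oplus M}\oplus\Lambda^{\oplus(R-1)}\oplus0,\qquad L\tilde\sigma=\bigoplus_{m\le M}V_m\Lambda'V_m^*\oplus0\oplus\Lambda'^{\oplus(R-1)} .$$
Write $Z=J|Z|$ with $J$ an isometry. Since $\tilde\rho\le I/L$,
$$\mathbb E\|(Z-J)\tilde\rho^{1/2}\|_{HS}^2\le L^{-1}\,\mathbb E\|Z^*Z-I\|_{HS}^2=\frac{n^2}{LN}\le4d^2\eta .$$
Normalizing $Z\tilde\rho^{1/2}$ costs a factor 2, and passing to states costs another. Hence $\mathbb E\|\hat\rho-J\tilde\rho J^*\|_1\le8d\sqrt\eta$, and likewise for $\hat\sigma$.

Removing the free summands and renormalizing changes $\tilde\rho$ and $\tilde\sigma$ by at most $2R/L$ in trace norm. In experiment 1, the remaining pair is equivalent to $(\rho,\sigma)$. In experiment 0, it is equivalent to the distributions $(\lambda_i\bar T_{ij})$ and $(\mu_j\bar T_{ij})$, where $\bar T=M^{-1}\sum V_m\to T$ in probability. Regularity completes the proof. ∎

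We next show that a single block is well hidden among the free ones. Consider a block $x$ with columns $\xi_1,\dots,\xi_d$, together with $R-1$ further independent blocks. Collect all their $i$th columns in an $N\times R$ matrix $X_i$, with first column $\xi_i$. A real function $f$ of $X=(X_1,\dots,X_d)$ is *rotation invariant* if it is unchanged when each $X_i$ is multiplied on the right by its own unitary matrix.

We use the Wiener chaos decomposition [11]. For a homogeneous polynomial $p$ in Gaussian variables, the Wick polynomial $:\!p\!:$ is its projection onto the chaos of the same degree. Conditional expectation given a set of linear functionals acts on a Wick product factor by factor.

Let $f\in L^2$ be rotation invariant. Then $\bar f(x)=\mathbb E[f\mid x]$ is unchanged when a column of $x$ is multiplied by a phase. Hence
$$\bar f=\sum_{k\in\mathbb N_0^d}f_k,$$
where $f_k$ lies in the space $\mathcal H_k$ of Wick polynomials of degree $k_i$ in $\xi_i$ and degree $k_i$ in $\bar\xi_i$, for each $i$. Put $f^\circ=\sum_{|k|\ge2}f_k$.

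**Lemma 3.** *Let $f\in L^2$ be rotation invariant.*

*(a) We have $\|f^\circ\|_2^2\le2R^{-2}\|f\|_2^2$.*

*(b) Let $\ell\ge2$ be an integer with $R\ge Cd\ell^2$. If $f$ is the indicator of a set of probability $\alpha\ge e^{-\ell}$, then $\|f^\circ\|_2\le Cd\alpha\ell/R$.*

*Proof.* Let $g\in\mathcal H_k$ have norm 1, and let $n=|k|$. Choose labels $i(1),\dots,i(n)$ in which $i$ occurs $k_i$ times. Then
$$g=\;:\!\operatorname{Tr}\Big(S\bigotimes_{j=1}^n\xi_{i(j)}\xi_{i(j)}^*\Big)\!:\,,\qquad \|S\|_{HS}=\frac1{k!},\qquad k!=\prod_ik_i!,$$
where $S$ is unchanged by left or right multiplication with permutations of equally labelled factors.

Let $\tilde g$ be the average of $g$ over all rotations, that is, its orthogonal projection onto the rotation invariant functions. For a uniform unit vector $\theta\in\mathbb C^R$, the mean of $(\theta\theta^*)^{\otimes r}$ is the projection onto symmetric tensors divided by $\binom{R+r-1}r$. Therefore
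$$\tilde g=\frac1{\chi_k}:\!\operatorname{Tr}\Big(S\bigotimes_jX_{i(j)}X_{i(j)}^*\Big)\!:\,,\qquad \chi_k=\prod_i\binom{R+k_i-1}{k_i}. \tag{1}$$
It follows that $\mathbb E[\tilde g\mid x]=g/\chi_k$, so $\|\tilde g\|_2^2=\langle\tilde g,g\rangle=1/\chi_k$.

Now $\langle f_k,g\rangle=\langle f,\tilde g\rangle$, and functions $\tilde g$ with different $k$ are orthogonal. Also $\chi_k\ge\binom{R+|k|-1}{|k|}$, which increases with $|k|$. By Bessel's inequality,
$$\sum_{|k|\ge r}\|f_k\|_2^2\le\binom{R+r-1}r^{-1}\|f\|_2^2. \tag{2}$$
The case $r=2$ gives (a).

For (b) we bound higher moments of $\tilde g$. If $2\le p\le R$ and $A$ is an $N\times N$ matrix, then
$$\|\operatorname{Tr}A(X_1X_1^*-RI)\|_p\le C\sqrt{pR}\,\|A\|_{HS}. \tag{3}$$
Indeed, we may take $A$ Hermitian and then diagonal. The variable is then a weighted sum of independent centred exponentials, and Bernstein's inequality bounds its norm by $C(\sqrt{pR}+p)\|A\|_{HS}$.

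Realize $X$ as $n^{-1/2}\sum_{j\le n}X^{(j)}$ with independent copies $X^{(j)}$, and put
$$\Xi=\operatorname{Tr}\Big(S\bigotimes_j\big(X^{(j)}_{i(j)}X^{(j)*}_{i(j)}-RI\big)\Big).$$
Apply (3) to one factor at a time, using the triangle inequality in $L^{p/2}$ after each step. This gives $\|\Xi\|_p\le(C\sqrt{pR})^n/k!$. The variable $\Xi$ is a Wick polynomial of degree $2n$, so (1) gives $\mathbb E[\Xi\mid X]=n^{-n}\chi_k\tilde g$. Since $\chi_k\ge R^n/k!$,
$$\|\tilde g\|_p\le\big(Cn\sqrt{p/R}\big)^n .$$

For $2\le n\le\ell$ take $p=2\ell/n$. Hölder's inequality gives
$$|\langle f,\tilde g\rangle|\le\alpha^{1-1/p}\|\tilde g\|_p\le\alpha e^{n/2}\|\tilde g\|_p,$$
and hence $\|f_k\|_2^2\le\alpha^2(Cn\ell/R)^n$. There are at most $d^n$ indices with $|k|=n$. Using (2) for $|k|>\ell$, we obtain
$$\alpha^{-2}\|f^\circ\|_2^2\le\sum_{n=2}^\ell\Big(\frac{Cdn\ell}R\Big)^n+\Big(\frac{e\ell}R\Big)^\ell .$$
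If $R/(d\ell^2)$ exceeds a suitable constant, the $n$th term is at most $(Cd\ell/R)^2n^22^{2-n}$ and the last is at most $(e\ell/R)^2$. ∎

**Lemma 4.** *(a) For bounded measurable maps $\Psi,\Phi$ into a real separable Hilbert space, the expectations of $\langle\Psi(\hat\rho),\Phi(\hat\sigma)\rangle$ in the two experiments differ by at most $4MR^{-2}\sup\|\Psi\|\sup\|\Phi\|$.*

*(b) For a measurable protocol with $b$ bits and inputs $\hat\rho,\hat\sigma$, the two laws of the transcript differ in total variation by at most $C_dM(b+\log R)^2/R^2$.*

*Proof.* Change $V_m$ from $U$ to $\Pi$ for one $m$ at a time. In each of these $M$ steps, condition on all $(x_{m'},y_{m'})$ with $m'\le M$ and $m'\ne m$. Form $X$ from $x=x_m$ and the free $x$-blocks, and form $Y$ in the same way from $y_m$. Then $\hat\rho$ is proportional to a constant matrix plus $\sum_i\lambda_iX_iX_i^*$. Thus any function of $\hat\rho$ is a rotation invariant function $f(X)$. Likewise, any function of $\hat\sigma$ is a rotation invariant function $g(Y)$.

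For a fixed unitary $V$, the map $x\mapsto xV$ preserves the Gaussian measure and each chaos. So, given $V_m=V$,
$$\mathbb E[f(X)g(Y)]=f_0g_0+\sum_{|k|=|k'|=1}\mathbb E[f_k(x)g_{k'}(xV)]+\mathbb E[f^\circ(x)g^\circ(xV)].$$
In a middle term, $f_k$ depends on a single column $\xi_i$. The other factor has the form $\zeta^*A\zeta-\operatorname{Tr}A$, where $\zeta$ is column $j$ of $xV$ for some $j$. Its conditional mean given $\xi_i$ is $|V_{ij}|^2(\xi_i^*A\xi_i-\operatorname{Tr}A)$. The middle sum is therefore linear in the numbers $|V_{ij}|^2$, and these have the same means for $U$ and for $\Pi$. Consequently,
$$\big|\mathbb E_U[fg]-\mathbb E_\Pi[fg]\big|\le2\|f^\circ\|_2\|g^\circ\|_2. \tag{4}$$
Apply (4) and Lemma 3(a) to each coordinate of $\Psi$ and $\Phi$. The Cauchy–Schwarz inequality and summation over the steps give (a).

For (b), fix the randomness of the protocol and put $\ell=b+\lceil2\log R\rceil$. We may assume $R\ge Cd\ell^2$, as the bound is otherwise trivial. The transcripts partition the space of $(X,Y)$ into at most $2^b$ rectangles with rotation invariant sides. If $\alpha,\alpha'$ denote the Gaussian measures of the sides, then $\sum\alpha\alpha'=1$.

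A rectangle with $\min(\alpha,\alpha')<e^{-\ell}$ has probability below $e^{-\ell}$ both before and after the step. For any other rectangle, (4) and Lemma 3(b) bound the change of probability by $2\alpha\alpha'(Cd\ell/R)^2$. The total change in one step is thus at most $R^{-2}+2(Cd\ell/R)^2$. Sum over the steps. ∎

*Proof of Theorem 1(ii).* We may first round the inputs to a fine finite net. By regularity this increases $\varepsilon$ arbitrarily little, and it makes all maps measurable with finite range.

Run the experiments for a pair at which $\delta=|G-G^\flat|-2\varepsilon>0$. Fix $\eta$ so that both expectations in Lemma 2 are at most $\delta/40$ for large $N$. Note that $M/R^2=O(1/N)$.

An inner product which approximates $G$ within $\varepsilon$ has expectations differing by at least $\delta/2$ in the two experiments. Lemma 4(a) gives $\gamma_N\ge cN$.

By Markov's inequality, $G(\hat\rho,\hat\sigma)$ is within $\delta/4$ of its target, $G(\rho,\sigma)$ or $G^\flat(\rho,\sigma)$, with probability at least $0.9$. Add to a protocol one bit announcing the target nearer to its estimate. This bit identifies the experiment with probability at least $0.6$. Lemma 4(b) gives $b_N\ge c\sqrt N$. ∎

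*Proof of Theorem 1(i).* To distributions $P,Q$ attach the probability measure
$$m=\sum_y\frac{p_y+q_y}2\,\delta_{p_y/(p_y+q_y)}$$
on $[0,1]$. It has mean $\frac12$, and pairs with the same $m$ are equivalent.

Let $\kappa(t,t')$ be a coupling of two such measures $m,m'$. They are represented by the pairs $(2t\kappa,2(1-t)\kappa)$ and $(2t'\kappa,2(1-t')\kappa)$, whose total $\ell^1$-distance is $4\int|t-t'|\,d\kappa$. So $G$ is uniformly continuous in the Wasserstein distance, and extends continuously to the compact closure of this set of measures.

The continuous functions $H_s=2\int t^{1/2+is}(1-t)^{1/2-is}dm$ separate the points of the closure. Indeed, Fourier uniqueness determines $m$ on $(0,1)$, and mass and mean then determine the atoms at 0 and 1. By the Stone–Weierstrass theorem, $G$ is uniformly within $\varepsilon/2$ of a polynomial in finitely many of the functions $\operatorname{Re}H_s$ and $\operatorname{Im}H_s$. Since $G=G^\flat$, the same approximation holds for all quantum pairs.

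Each of these functions is a real inner product of unit vectors, one depending on $\rho$ and one on $\sigma$. Tensor products and direct sums therefore bound $\gamma_N$. A shared random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. A number of signs independent of $N$ thus estimates all the inner products to the accuracy required, which bounds $b_N$. ∎

## III. HILBERTIAN MEASURES OF DISCRIMINATION

A *spectrum* is a sequence $\nu=(\nu_n)_{n\ge1}$ of positive measures on the spaces $\mathbb R^n$, of finite total mass, each invariant under permutations of the coordinates and under $s\mapsto-s$. Define
$$D_\nu(\rho,\sigma)=\sum_{n\ge1}\int\Big(1-\prod_{j=1}^nH_{s_j}(\rho,\sigma)\Big)d\nu_n(s).$$
For a pair $w$ of distinct states, define the *tangent function*
$$\phi_w(t)=\sum_{n\ge1}n\int t^{1/2+is_1}\prod_{j=2}^nH_{s_j}(w)\,d\nu_n(s),\qquad t\ge0 .$$
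The series converges because $H_0(w)<1$. Its sum is real, continuous, and bounded in modulus by a multiple of $\sqrt t$.

**Theorem 2.** *The regular Hilbertian functions are exactly the $D_\nu$, and the spectrum is unique. Furthermore, $D_\nu$ is monotone if and only if $\phi_w$ is operator concave on $[0,\infty)$ for every pair $w$ of distinct distributions.*

By Lemma 1, this describes every monotone Hilbertian function which is continuous for distributions on two points. No additivity is assumed.

Spectra with only the term $n=1$ give, for distributions, Fuglede's spirals [9]. The classical $H_s$ are also matrix elements of familiar representations of the group of nonsingular transformations, cf. Neretin [14]. The power series below is modelled on Schoenberg's theorem for the Hilbert sphere [17] and its proofs by absolute monotonicity.

*Proof. Step 1: each $D_\nu$ is regular and Hilbertian.* The embedding is
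$$\Psi(\rho)=2^{-1/2}\big(\rho^{1/2+is_1}\otimes\dots\otimes\rho^{1/2+is_n}\big)_{n,s}\in\bigoplus_nL^2(\nu_n;HS).$$
For $0<a<1$, channels do not decrease $\operatorname{Tr}\rho^a\sigma^{1-a}$ [10]. So this trace is constant on equivalence classes, and by analytic continuation so is $H_s$. The function $t\mapsto t^{1+2is}$ has Lipschitz constant $\sqrt{1+4s^2}$. Together with the Powers–Størmer inequality, this gives
$$\|\rho^{1/2+is}-\sigma^{1/2+is}\|_{HS}^2\le(1+4s^2)\|\rho-\sigma\|_1 .$$
Dominated convergence yields a modulus of continuity independent of $N$.

*Step 2: reduction to distributions.* Let $D$ be regular and Hilbertian. After translation, its embeddings $\Psi$ are bounded uniformly in $N$. Now $D(\rho,\sigma)$ is the real inner product of
$$\big(\|\Psi(\rho)\|^2,\,1,\,\Psi(\rho)\big)\quad\text{and}\quad\big(1,\,\|\Psi(\sigma)\|^2,\,-2\Psi(\sigma)\big).$$
Theorem 1(ii) forces $D=D^\flat$. It remains to represent $D$ on distributions.

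*Step 3: positive definite differences.* For non-negative vectors $a,b$ with masses $|a|,|b|\le1$, put
$$F(a,b)=D_\infty-D\big(a\oplus(1-|a|)\oplus0,\ b\oplus0\oplus(1-|b|)\big).$$
This is unchanged if we split a coordinate in fixed proportions, or delete a coordinate at which $a$ or $b$ vanishes. For distributions, $F=D_\infty-D$.

The kernel $F$ is positive definite. To see this, take finitely many vectors $a^i$. Complete each of them, and also the zero vector, to a distribution in $r$ ways, using a new atom every time. Call the results $a^{ij}$ and $o^j$, and put
$$\theta_i=r^{-1}\sum_{j\le r}\big(\Psi(a^{ij})-\Psi(o^j)\big).$$
By polarization, $2\langle\theta_i,\theta_{i'}\rangle\to F(a^i,a^{i'})$ as $r\to\infty$.

For $u_j=(a_j,b_j)$ with $\sum|a_j|\le1$ and $\sum|b_j|\le1$, let
$$\Delta(u_0;u_1,\dots,u_n)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}F\Big(u_0\oplus\bigoplus_{j\in S}u_j\Big).$$
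Give each $j\ge1$ two disjoint sets of coordinates. For $e\in\{\pm1\}^n$, let $a^e$ consist of $a_0$ and of each $a_j$ placed in the set selected by $e_j$. Define $b^e$ likewise. By the deletion rule,
$$\Delta=2^{-n}\sum_{e,e'}\Big(\prod_je_je'_j\Big)F(a^e,b^{e'}).$$
Hence $\Delta$ is a positive definite kernel in $(a_0,\dots,a_n)$ and $(b_0,\dots,b_n)$.

*Step 4: the power series.* Let $f(t)=F(t,t)$ for scalars $t\in[0,1]$, so that $F(a,a)=f(|a|)$ and $f(0)=0$. The diagonal values of $\Delta$ are the forward differences of $f$, which are thus non-negative. By Bernstein's theorem [8, VII.2], a continuous function on $[0,1]$ with non-negative differences of all orders is a power series with non-negative coefficients. So
$$f(t)=\sum_{n\ge1}c_nt^n,\qquad c_n\ge0,\qquad\sum_nc_n=D_\infty .$$

Let $u$ be a pair of distributions. The differences of $t\mapsto F(tu)$ with step $t'$ are $\Delta(tu;t'u,\dots,t'u)$. By the Cauchy–Schwarz inequality they are bounded in modulus by those of $f$. Bernstein's theorem, applied to $f(t)\pm F(tu)$, gives
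$$F(tu)=\sum_{n\ge1}F_n(u)t^n\quad(0\le t\le1),\qquad|F_n(u)|\le c_n .$$
By the deletion rule this also holds when the masses are less than 1. The function $F_n$ is homogeneous of degree $n$, and we extend it by homogeneity to all pairs of non-negative vectors. It is continuous, since power series with uniformly bounded coefficients which converge pointwise on $[0,1)$ converge coefficientwise.

The Cauchy–Schwarz inequality also gives $\Delta(0;tu_1,\dots,tu_r)=O(t^r)$. So the $r$-fold differences of $F_n$ at 0 vanish for $r>n$. The limit
$$B_n(u_1,\dots,u_n)=\lim_{t\to0}\frac{\Delta(0;tu_1,\dots,tu_n)}{n!\,t^n}$$
therefore exists, and equals the $n$-fold difference of $F_n$ divided by $n!$. It is symmetric in its arguments, continuous and positive definite, and
$$B_n(u,\dots,u)=F_n(u),\qquad|B_n|\le c_n\prod_j\sqrt{|a_j||b_j|}.$$
Since the $(n+1)$-fold differences vanish, $B_n$ is additive under $\oplus$ in each argument. Since $tu\oplus t'u$ is a splitting of $(t+t')u$, it is also homogeneous of degree one in each argument.

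On pairs of positive scalars we may thus write
$$B_n=\prod_j\sqrt{a_jb_j}\cdot\psi_n\Big(\log\frac{a_1}{b_1},\dots,\log\frac{a_n}{b_n}\Big),$$
where $\psi_n$ is a real, continuous, positive definite function with $\psi_n(0)=c_n$. By Bochner's theorem it is the Fourier transform of a measure $\nu_n$, and these measures form a spectrum. Additivity gives $F_n=\int\prod_jH_{s_j}\,d\nu_n$, whence $D=D_\nu$. The same construction applied to any $D_\nu$ returns $\nu$, which proves uniqueness.

*Step 5: data reduction.* For positive semidefinite matrices $A,B$, with $\lambda_i,\mu_j,T_{ij}$ defined as for states, put
$$K_w(A,B)=\sum_{i,j:\,\mu_j>0}T_{ij}\,\mu_j\,\phi_w(\lambda_i/\mu_j)=\sum_nn\int H_{s_1}(A,B)\prod_{j\ge2}H_{s_j}(w)\,d\nu_n .$$
Recall that $H_s$ is homogeneous and additive under direct sums. Let $v$ be a pair and $v'$ its image under a channel.

Suppose that $D_\nu$ is monotone. Then $D_\nu((1-t)w\oplus tv')\le D_\nu((1-t)w\oplus tv)$. Differentiating at $t=0$ gives $K_w(v)\le K_w(v')$. This extends to unnormalized matrices, by scaling and adding atoms on which one of the two vanishes. Let $E=ee^*$ with $e$ a unit vector, so that $K_w(A,E)=e^*\phi_w(A)e$. A partial trace sends $\frac12(A_1\oplus A_2,E\oplus E)$ to $(\frac{A_1+A_2}2,E)$. Hence
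$$\tfrac12\phi_w(A_1)+\tfrac12\phi_w(A_2)\le\phi_w\big(\tfrac{A_1+A_2}2\big),$$
and $\phi_w$ is operator concave.

Conversely, suppose that $\phi_w$ is operator concave for all classical pairs $w$ of distinct distributions. The same then holds for quantum pairs, since $\phi_w$ depends only on the values $H_s(w)$. Petz's theorem [10] states that the quantum $f$-divergence of an operator convex $f$ does not increase under channels. For $f=-\phi_w$ it gives $K_w(v)\le K_w(v')$.

We may assume that the states in $v$ are distinct. Put $w_t=(1-t)v\oplus tv'$. For $0\le t<1$ we have $H_0(w_t)<1$, and
$$\frac d{dt}D_\nu(w_t)=K_{w_t}(v)-K_{w_t}(v')\le0 .$$
By continuity at $t=1$, $D_\nu(v')\le D_\nu(v)$. ∎

Since $|H_s|\le H_0$, every regular Hilbertian $D$ satisfies
$$D\ge D_\infty\big(1-\operatorname{Tr}\sqrt\rho\sqrt\sigma\big).$$
Thus Hellinger discrimination, the smallest member of the family in [18, Theorem 1], is the smallest of all with a given value of $D_\infty$.

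The $D_\nu$ are also optimal among approximate embeddings, on which no symmetry is imposed.

**Corollary 1.** *Let $G_1,G_2$ be regular, with $G_2(\rho,\rho)=0$. There is a Hilbertian $D$ with $G_1\le D\le G_2$ if and only if there is a spectrum with $G_1\le D_\nu\le G_2$.*

*Proof.* We average, as in [1]. The Hilbertian functions between $G_1$ and $G_2$ form a convex set, compact under pointwise convergence. By the triangle inequality and the bound $G_2$, they share a modulus of continuity. If the set is non-empty, Haar averaging shows that it has unitarily invariant members. On these, the maps $D\mapsto D(\cdot\otimes\tau,\cdot\otimes\tau)$ commute. The Markov–Kakutani theorem gives a common fixed point $D$. Taking $\tau$ pure shows that $D$ is invariant under isometries.

Let $\omega_r$ be the distribution proportional to $(1,\frac12,\dots,\frac1r)$. For any fixed distribution $\tau$, some permutation of $\omega_r$, padded with zeros, is at $\ell^1$-distance $o(1)$ from $\omega_r\otimes\tau$ as $r\to\infty$ [7]. Tensor a classical pair with $\omega_r$ and use such a permutation separately at each outcome. By uniform continuity, $D$ is invariant under splitting of outcomes.

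Isometries, tensoring and splitting are the only equivalences used in Theorem 1(ii) and in Steps 2–4. Hence $D=D_\nu$ for some spectrum. The converse is Step 1. ∎

## IV. NORM-BASED MEASURES OF DISCRIMINATION FOR STATES

Let $M_\beta(x,y)=\big(\frac{x^\beta+y^\beta}2\big)^{1/\beta}$. The *variation breadth* of [18] is
$$\mathrm{VB}_{\beta|\beta_0}(x,y)=\frac{M_\beta(x,y)-M_{\beta_0}(x,y)}{1/\beta_0-1/\beta},$$
with limits taken where necessary. For distributions it is summed over the outcomes. For $\frac12\le\beta_0\le1\le\beta\le\infty$ it is a squared Hilbert space distance on $\mathbb R_+$ ([18, Theorem 1], see also [9]).

**Theorem 3.** *Let $\frac12\le\beta_0\le1\le\beta\le\infty$. Then $\mathrm{VB}_{\beta|\beta_0}$ has a monotone Hilbertian extension to states of all finite dimensions if and only if $\beta=1$. The extension is then unique, and equals*
$$\sum_{i,j}|\langle e_i,f_j\rangle|^2\,\mathrm{VB}_{\beta|\beta_0}(\lambda_i,\mu_j). \tag{5}$$

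*Proof.* The kernel $\mathrm{VB}(x,0)+\mathrm{VB}(0,y)-\mathrm{VB}(x,y)$ is continuous, positive definite and homogeneous. By Bochner's theorem it equals $\int x^{1/2+is}y^{1/2-is}d\nu_1(s)$ for a finite even measure $\nu_1$. So (5) is $D_\nu$ for a spectrum with a single term. By Lemma 1 and Theorem 2, it is the only candidate. Its tangent functions differ from $-\mathrm{VB}(t,1)$ by an affine function. We must therefore decide when $\mathrm{VB}(t,1)$ is operator convex.

For $\beta_0\le1$, the function $M_{\beta_0}(t,1)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and preserves the upper half-plane. By Löwner's theorem it is operator monotone, hence operator concave [5, Ch. V]. This settles $\beta=1$, the case $\beta_0=1$ following in the limit.

An operator convex function on $(0,\infty)$ extends holomorphically to the same slit plane. If $1<\beta<\infty$, then
$$M_\beta(e^{i\theta},1)=e^{i\theta/2}\cos(\beta\theta/2)^{1/\beta}$$
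vanishes to the fractional order $1/\beta$ at $\theta=\pi/\beta<\pi$. So $\mathrm{VB}(t,1)$ has no such extension. If $\beta=\infty$, it is not differentiable at $t=1$. ∎

For $\beta=\infty$ and $\beta_0=1$ this agrees with Regula's result [16] that trace distance is the only monotone extension of total variation.

For $\beta=\beta_0=1$, formula (5) is the only extension of Jensen-Shannon divergence which is both monotone and Hilbertian. It differs from the usual extension by von Neumann entropy, whose metric properties are studied in [6], [19] and [20]. By the table in Section I, no continuous strictly increasing function of the usual extension is Hilbertian in all dimensions. The same holds for trace distance and Bures distance. The requirement of all dimensions matters: Briët and Harremoës [6] showed that the usual extension is Hilbertian on qubits.
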